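\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\rd}{\mathop{}\!\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}

\title{Minimum weight $d$-factors in the bipartite mean-field model: an exact law for Poisson weights, and contiguity to random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
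\maketitle

\begin{abstract}
We study what the optimal solution of a mean-field optimization problem looks like as a graph. Suppose that each pair of opposite vertices in a bipartite graph is joined by parallel edges, whose weights form independent Poisson processes with rates of product form. For every size and all prescribed degrees, we find the exact joint law of the minimum weight factor and its edge-weights. The factor is obtained by pairing the draws of two independent urns, one read forwards and the other backwards. We then prove that for every fixed $d\ge2$, the minimum weight $d$-factor of $K_{n,n}$ with independent and identically distributed exponential weights is mutually contiguous with the uniformly random $d$-regular bipartite graph. In particular, for $d\ge3$ it is Hamiltonian and nearly Ramanujan with high probability, and the 2-factor relaxation of the bipartite traveling salesman problem has about $\frac12\log n$ cycles. The proof uses the solution of the $d$-factor recursive distributional equation to compare the optimum with a log-concave spin system.

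\medskip
\noindent\emph{Keywords:} combinatorial optimization, contiguity, mean-field, random regular graph, recursive distributional equation, traveling salesman problem, urn process.
\end{abstract}

\section{Introduction}

Give the edges of the complete bipartite graph $K_{n,n}$ independent exponential weights of mean 1, and let $G^\circ_{n,d}$ be its $d$-factor (spanning $d$-regular subgraph) of minimum weight. The case $d=1$ is the assignment problem, and $d=2$ is a relaxation of the traveling salesman problem (TSP). Much is known about the cost of $G^\circ_{n,d}$. Our subject is its distribution as a graph.

For $d=1$ symmetry makes the optimum a uniformly random matching. For $d\ge2$ there are many isomorphism classes of $d$-factors, and symmetry does not tell us whether the optimum is connected or how many cycles it has. Such information matters. For instance, Frieze's proof \cite{Fri} that the TSP and the 2-factor problem on the complete graph have the same asymptotic cost proceeds by patching the cycles of a 2-factor into a tour.

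The cavity method \cite{KM} and Aldous's objective method \cite{Ald} approach the optimum through the \emph{recursive distributional equation} (RDE)
\[
X\overset{\mathrm D}{=}\operatorname{min}^{(d)}_j(\xi_j-X_j).
\]
Here $\operatorname{min}^{(d)}$ is the $d$-th smallest term, $(\xi_j)$ is a rate 1 Poisson process on $(0,\infty)$, and the $X_j$ are independent copies of $X$. For the complementary cdf $F$ of $X$ the equation reads
\begin{equation}\label{eq:rde}
F=P(I),\qquad I(x)=\int_{-x}^\infty F(t)\rd t,\qquad P(y)=e^{-y}\sum_{k=0}^{d-1}\frac{y^k}{k!}.
\end{equation}
Khandwawala \cite{Kha} proved that \eqref{eq:rde} has a unique solution for every $d$, after Aldous \cite{Ald} for $d=1$ and Parisi and W\"astlund \cite{PW} for $d=2$. The RDE concerns a bounded neighborhood of a typical vertex, so by itself it does not see the global shape of the optimum.

Our first result determines the optimum completely in a model with parallel edges. Take left vertices $i=1,\dots,m$ with degrees $d_i\ge1$ and rates $\alpha_i>0$, and right vertices $j=1,\dots,n$ with degrees $d'_j\ge1$ and rates $\beta_j>0$, where $\sum d_i=\sum d'_j=N$. Join $i$ and $j$ by infinitely many edges, whose weights are the points of a Poisson process of rate $\alpha_i\beta_j$ on $(0,\infty)$, independently for all pairs. We call this the \emph{Poisson model}. Let $G$ be the edge set of minimum weight with the prescribed degrees.

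An \emph{urn word} with multiplicities $(d_i)$ and rates $(\alpha_i)$ is written one letter at a time. Each letter is chosen among those $i$ that have so far appeared fewer than $d_i$ times, with probability proportional to $\alpha_i$. Equivalently, give each $i$ a Poisson clock of rate $\alpha_i$ and record its first $d_i$ rings.

Let $(i_N,\dots,i_1)$ be such a word; note the reversed indexing. Let $(J_1,\dots,J_{N+n})$ be an independent urn word with multiplicities $(d'_j+1)$ and rates $(\beta_j)$. Write $\ell(j)$ for the position of the last occurrence of $j$ in it. Let $\ell_1<\dots<\ell_N$ be the remaining positions, and put $j_k=J_{\ell_k}$. By the clock description, $(j_1,\dots,j_N)$ is an urn word with multiplicities $(d'_j)$. For $1\le l<N+n$, let $\bar a_l$ be the sum of $\alpha_i$ over the set $\{i_k:\ell_k\le l\}$, and $\bar b_l$ the sum of $\beta_j$ over the set $\{J_{l'}:l'>l\}$. Let $E_1,E_2,\dots$ be independent exponential variables of mean 1, independent of the words.

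\begin{theorem}\label{thm:law}
In the Poisson model, the weighted multigraph $G$ has the same law as the multigraph whose $k$-th edge, $1\le k\le N$, joins $i_k$ to $j_k$ and has weight
\[
\sum_{\ell_k\le l<\ell(j_k)}\frac{E_l}{\bar a_l\bar b_l}.
\]
In particular, the unweighted optimum is obtained by pairing an urn word of the right side with the reversal of an independent urn word of the left side.
\end{theorem}

As an example, take $m=n=2$, all degrees 2 and all rates 1. The words $1122$ and $2211$ have probability $1/4$, and the other four words have probability $1/8$. So $G$ consists of the double edges $11$ and $22$ with probability $2/16+4/64=3/16$. This is indeed the probability that a sum of four exponentials is less than a sum of two others. In the \emph{configuration model}, where the left half-edges are paired with the right half-edges uniformly at random, the probability is $1/6$.

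Our second result says that this bias stays bounded, in the sense of contiguity, as the graph grows. Two sequences of probability measures $\mu_n,\mu'_n$ are \emph{mutually contiguous} if, for every sequence of events, $\mu_n(\cA_n)\to0$ exactly when $\mu'_n(\cA_n)\to0$.

\begin{theorem}\label{thm:contig}
Fix $d\ge2$ and let $n\to\infty$.
\begin{enumerate}
\item In the Poisson model with $m=n$, all degrees $d$ and all rates $1$, the law of the unweighted multigraph $G$ is mutually contiguous with the configuration model.
\item The law of the minimum weight $d$-factor $G^\circ_{n,d}$ of $K_{n,n}$, with independent exponential weights of mean $1$, is mutually contiguous with the uniform law on the $d$-factors of $K_{n,n}$.
\end{enumerate}
\end{theorem}

Thus the optimum and the random regular bipartite graph have exactly the same high-probability properties. Here are three.

\begin{corollary}\label{cor}
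For fixed $d\ge3$ and $\epsilon>0$, with probability tending to $1$ the graph $G^\circ_{n,d}$ has a Hamilton cycle, and its second largest adjacency eigenvalue is at most $2\sqrt{d-1}+\epsilon$. The number of cycles of $G^\circ_{n,2}$ is $\frac12\log n+O(\sqrt{\log n})$ in probability.
\end{corollary}

We do not treat the non-bipartite complete graph or other weight distributions.

Urns entered this subject with Buck, Chan and Robbins \cite{BCR}. W\"astlund \cite{Was10} expressed the expected optimal cost in Poisson models through two independent urn processes. For matchings, he recently found a recursion for the moment generating function of the cost \cite{Was26}. Theorem~\ref{thm:law} shows that the urns generate the solution itself, and it gives the law of the cost for all degrees. The closest work in method is Mordant's central limit theorem for the assignment problem \cite{Mor}. He selects a dual solution by shortest paths to a root and computes its density with the directed matrix-tree theorem. We borrow this device. What makes Theorem~\ref{thm:law} work is that, for arbitrary degrees, the determinant is triangular and the resulting density factors into two urn laws.

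We prove Theorem~\ref{thm:law} in Section~\ref{sec:law}, and Theorem~\ref{thm:contig} through a series of lemmas in Section~\ref{sec:contig}. The first proof expresses the probability of a given graph as an integral with a mean-field interaction. Replacing the empirical distributions in this interaction by the solution of \eqref{eq:rde} turns the integral into the partition function $Z$ of a log-concave spin system on the graph. We show that switching two edges changes $\log Z$ by $O(n^{-1/2})$ in mean square, which gives a bounded relative entropy. We then show that the replacement costs only a factor that is bounded in probability. Our passage from decorrelation to approximate belief propagation equations is a quantitative form of a familiar cavity argument; compare \cite{CP}.

\section{Proof of Theorem~\ref{thm:law}}\label{sec:law}

Put $\alpha=\sum\alpha_i$ and $\beta=\sum\beta_j$. We start with the determinant.

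\begin{lemma}\label{lem:trees}
Let $u_i,y_j$ be real numbers, and let $g$ map left vertices to right vertices, with $y_{g(i)}<u_i$ for all $i$. Put $R_j=\sum_{i:u_i>y_j}\alpha_i$. For a right vertex $r$, let $\mathcal F_r$ be the set of maps $f$ from the other right vertices to left vertices such that $u_{f(j)}>y_j$ for all $j\ne r$, and iterating $g\circ f$ leads from every $j$ to $r$. Then
\[
\sum_r\sum_{f\in\mathcal F_r}\prod_{j\ne r}\alpha_{f(j)}=\frac1\alpha\prod_jR_j.
\]
\end{lemma}

\begin{proof}
Consider the Laplacian $L\varphi(j)=\sum_{i:u_i>y_j}\alpha_i\bigl(\varphi(j)-\varphi(g(i))\bigr)$. By the directed matrix-tree theorem, the left side is the sum of the principal minors of $L$ of order $n-1$. Since $L$ annihilates constants, this is the determinant of $L$ on $\R^n$ modulo constants. Adding the constant $\sum_i\alpha_i\varphi(g(i))$ does not change the map on the quotient, and gives
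\[
L'\varphi(j)=R_j\varphi(j)+\sum_{i:u_i\le y_j}\alpha_i\varphi(g(i)).
\]
In the last sum $y_{g(i)}<y_j$. Hence $L'$ is triangular when the vertices are ordered by $y$, and $\det L'=\prod R_j$. As $L'$ multiplies constants by $\alpha$, its determinant on the quotient is $\alpha^{-1}\prod R_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Write $c_e$ for the weight of an edge $e$. Almost surely, distinct finite edge sets have distinct weights. Direct each edge of $G$ from right to left with length $c_e$, and each other edge from left to right with length $-c_e$. This digraph is strongly connected, and by optimality all its cycles have negative length.

Fix a right vertex $r$. Let $u_i$ and $y_j$ be the lengths of the longest paths from $r$ to $i$ and to $j$. Then $y_r=0$, and for each edge $e$ joining $i$ and $j$,
\begin{equation}\label{eq:slack}
c_e\le u_i-y_j\quad\text{if }e\in G,\qquad c_e\ge u_i-y_j\quad\text{if }e\notin G.
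\end{equation}
Longest paths are unique, so the edges with equality form a spanning tree directed away from $r$. Each left vertex $i$ is entered by an edge of $G$ from its parent $g(i)$. Each right vertex $j\ne r$ is entered by an edge outside $G$ from its parent $f(j)$.

Conversely, suppose that an edge set with the prescribed degrees satisfies \eqref{eq:slack} for some $u,y$ with $y_r=0$, and that the edges with equality form such a tree. The set minimizes $\sum(c_e-u_i+y_j)$ over all finite edge sets, so it is $G$. Moreover $u,y$ are the longest path lengths. Thus almost surely there is exactly one such certificate with root $r$. It consists of $N+n-1$ edges.

For $e\in G$ with right end $j$, put $t_e=c_e+y_j$. Then $u_i=\max_{e\ni i}t_e$, and $g(i)$ is the right end of the maximizing edge. For a fixed tree, the change from the $N+n-1$ weights to $(t_e)_{e\in G}$ and $(y_j)_{j\ne r}$ has Jacobian $\pm1$. Indeed, the tree weights are differences of potentials along a spanning tree, and the remaining weights are only translated. The weights are positive exactly when $t_e>y_j$ for all $e\in G$ at $j$, and $u_{f(j)}>y_j$ for $j\neq r$.

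List the edges of $G$ as $(i_k,j_k)$ in the order $t_1>\dots>t_N$. The certificate is valid if no further edge between any $i$ and $j$ has weight at most $u_i-y_j$. By the multivariate Mecke formula for Poisson processes, the certificate has density
\[
\prod_{k}\alpha_{i_k}\beta_{j_k}\prod_{j\ne r}\alpha_{f(j)}\beta_j\;\exp\Bigl(-\sum_{i,j}\alpha_i\beta_j(u_i-y_j)_+\Bigr)
\]
on the set where $t_k>y_{j_k}$ for all $k$ and $f\in\mathcal F_r$.

Now choose $r$ independently, with probability $\beta_r/\beta$, and regard $(t,y)$ modulo a common translation. Lebesgue measure on this quotient is the same whichever coordinate is set to zero. Summing over $r$ and $f$ by Lemma~\ref{lem:trees}, we find that $((i_k,j_k)_k,t,y)$ has density
\begin{equation}\label{eq:density}
\frac1{\alpha\beta}\prod_k\alpha_{i_k}\beta_{j_k}\prod_j\beta_jR_j\;\exp\Bigl(-\sum_{i,j}\alpha_i\beta_j(u_i-y_j)_+\Bigr).
\end{equation}

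Arrange the $N+n$ numbers $t_k,y_j$ in decreasing order. Let $J_1,\dots,J_{N+n}$ be their right vertices, and $\gamma_1,\dots,\gamma_{N+n-1}$ the successive gaps. The constraints $t_k>y_{j_k}$ say that $y_j$ is the last occurrence of $j$. For $s$ in the $l$-th gap, $\sum_{u_i>s}\alpha_i=\bar a_l$ and $\sum_{y_j<s}\beta_j=\bar b_l$. So the sum in the exponent of \eqref{eq:density} is $\sum_l\bar a_l\bar b_l\gamma_l$.

Let $a_k$ be the sum of $\alpha_i$ over the set $\{i_1,\dots,i_k\}$, so that $a_N=\alpha$, and put $\bar b_0=\beta$. If the lower end of the $l$-th gap is $t_{k+1}$, then $\bar a_l=a_k$. If it is $y_j$, then $\bar a_l=R_j$. Hence $\prod_l\bar a_l=\prod_{k<N}a_k\prod_jR_j$, and \eqref{eq:density} equals
\[
\prod_{k=1}^N\frac{\alpha_{i_k}}{a_k}\;\prod_{l=1}^{N+n}\frac{\beta_{J_l}}{\bar b_{l-1}}\;\prod_{l=1}^{N+n-1}\bar a_l\bar b_l\,e^{-\bar a_l\bar b_l\gamma_l}.
\]
The first product is the probability of the urn word $(i_N,\dots,i_1)$, and the second is the probability of the urn word $J$. The third is the density of the variables $E_l/(\bar a_l\bar b_l)$. Finally, the $k$-th edge has weight $t_k-y_{j_k}$, which is the stated sum of gaps.
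\end{proof}

We record a consequence for later use. Put $u'_j=\max_{e\ni j}(-t_e)$. The part of \eqref{eq:density} that involves $y_j$ is the derivative in $y_j$ of $\exp(-\beta_j\sum_i\alpha_i(u_i-y_j)_+)$. Integrating over $y_j<-u'_j$, we see that $((i_k,j_k)_k,t)$, with $t$ taken modulo translation, has density
\begin{equation}\label{eq:times}
\frac1{\alpha\beta}\prod_k\alpha_{i_k}\beta_{j_k}\;\exp\Bigl(-\sum_{i,j}\alpha_i\beta_j(u_i+u'_j)_+\Bigr).
\end{equation}
The sum in this exponent is $\sum_{k<N}a_kb_k(t_k-t_{k+1})$, where $b_k$ is the sum of $\beta_j$ over the set $\{j_{k+1},\dots,j_N\}$. So, given $(i_k,j_k)_k$, the gaps $t_k-t_{k+1}$ are independent exponentials with rates $a_kb_k$.

\section{Proof of Theorem~\ref{thm:contig}}\label{sec:contig}

From now on $m=n$ is large, all degrees equal $d\ge2$, all rates equal 1, and $N=dn$. Constants $c,C>0$ depend only on $d$ and may change from line to line.

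We first collect some properties of the solution $F$ of \eqref{eq:rde}, which exists by \cite[Theorem~1]{Kha}. The functions $F$ and $I$ are smooth, $I'(x)=F(-x)$, and $I$ is convex and increases from $0$ to $\infty$. Hence $F(s)$ and $I(-s)$ decay exponentially as $s\to\infty$. Define two probability densities
\[
\omega=e^{-I}I',\qquad \nu=-F'=\frac{\omega I^{d-1}}{(d-1)!}.
\]
Then $0<\nu(x)\le F(x)F(-x)$. It follows that $\log F$ is 1-Lipschitz, that $I''\le I'\le I$, and that $\nu(x)\ge ce^{-(d+1)|x|}$. Since $P$ is decreasing and log-concave, $F=P(I)$ is log-concave, and hence so are $I'$ and $I$. Put $V=-\log\omega$ and $\psi=-I'/I$. Then $V'$ and $\psi$ are bounded, $\psi$ is nondecreasing, and
\begin{equation}\label{eq:convex}
V''(x)\ge I''(x)\ge ce^{-(d+1)|x|}.
\end{equation}

A \emph{pairing} $\pi$ is a bijection from the $N$ left half-edges to the $N$ right half-edges. We also regard it as a multigraph. Let $\Q$ be the uniform law on pairings. Labeling the half-edges of the optimum $G$ uniformly at each vertex gives a random pairing. Attach to its edges the variables $t_e$ of Section~\ref{sec:law}, multiplied by $n$. By \eqref{eq:times}, the resulting law $\Prob$ of $(\pi,t)$, with $t\in\R^N$ modulo translation, has density proportional to
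\begin{equation}\label{eq:P}
\exp\Bigl(-\frac1n\sum_{i,j}(u_i+u'_j)_+\Bigr),\qquad u_i=\max_{e\ni i}t_e,\quad u'_j=\max_{e\ni j}(-t_e).
\end{equation}

For a finite bipartite multigraph $H$ with degrees at most $d$, define
\[
Z(H)=\int\prod_{ij\in E(H)}(x_i+x_j)_+\prod_{v}\omega(x_v)\rd x_v.
\]
Write $\av{\cdot}_H$ for expectation under the probability density proportional to this integrand. We call the $x_v$ \emph{spins}. Let $\Q^*$ be the law on pairings proportional to $Z(\pi)$. We will compare $\Q^*$ first with $\Q$ and then with $\Prob$. The next two lemmas hold uniformly in $H$.

\begin{lemma}\label{lem:apriori}
\begin{enumerate}
\item Given the spins other than those of $v$ and its neighbors, the probability that $|x_v|>s$ is at most $Ce^{-cs}$.
\item For an edge $e=ij$, we have $\av{(x_i+x_j)_+\mid x_v,\,v\ne i,j}_{H-e}\ge c$ and $c\le Z(H)/Z(H-e)\le C$.
\item Let $Y$ be the integral, over the spins in a set $U$ and against $\prod_{v\in U}\omega(x_v)$, of the factors of the edges meeting $U$ times a nonnegative nondecreasing function of $x_U$. Then $0\le\partial Y/\partial x_v\le d\cdot Y$ for $v\notin U$.
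\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given all other spins, $x_v$ has density proportional to $\omega h$, where $h$ is a product of at most $d$ factors $(x+z)_+$. Since $h$ is nondecreasing, the conditional probability of $x_v<-s$ is at most $\int_{-\infty}^{-s}\omega\le I(-s)$. The same holds for the neighbors, so we may assume that all their spins are at least $-s/2$. Let $s\ge2$ and $x_0=s/2+1$. Then $h(x)\le x^dh(x_0)$ for $x\ge x_0$. So the conditional probability of $x_v>s$ is at most $\int_s^\infty x^de^{I(x_0)-I(x)}\rd x\le Ce^{-cs}$.

(b) The conditional density of $(x_i,x_j)$ with respect to $\omega\otimes\omega$ is nondecreasing. Harris's inequality bounds the conditional expectation below by $\iint(x+y)_+\omega(x)\omega(y)\rd x\rd y$. The ratio equals $\av{(x_i+x_j)_+}_{H-e}$, which is bounded above by (a).

(c) If $h\ge0$ is nondecreasing, then $\int_s^\infty h\omega\ge h(s)e^{-I(s)}\ge h(s)\omega(s)$. Integrating over $s>-z$ gives
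\[
\int (x+z)_+\,h(x)\omega(x)\rd x\ge\int \mathbf 1_{\{x+z>0\}}\,h(x)\omega(x)\rd x.
\]
Apply this to each of the at most $d$ factors that contain $x_v$.
\end{proof}

The convexity \eqref{eq:convex} is not uniform, but a vertex can borrow convexity from nearby vertices. This gives the following variance bound. For vector-valued $g$ we write $\Var_H g=\av{\|g-\av g_H\|^2}_H$.

\begin{lemma}\label{lem:var}
Let $(g_a)$ be finitely many locally Lipschitz functions of the spins, with values in a separable Hilbert space. Suppose that each $g_a$ depends on at most $2d$ spins, all in one component of $H$, and that each spin enters at most $d^2$ of the functions. If $g_a$ and its partial derivatives are bounded in norm by a function $\Gamma_a$, then
\[
\Var_H\Bigl(\sum_ag_a\Bigr)\le C\sum_a\av{\Gamma_a^4}_H^{1/2}.
\]
\end{lemma}

\begin{proof}
Components are independent, so assume that $H$ is connected. Let $p$ be a large constant, chosen below. If $H$ has at most $p$ vertices, use the Cauchy--Schwarz inequality. Otherwise each vertex $v$ lies in a connected set $U_v$ of $p$ vertices.

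On the convex set where all edge factors are positive, the negative logarithm of the density has Hessian
\[
\mathrm{Hess}(\xi)=\sum_vV''(x_v)\xi_v^2+\sum_{ij\in E(H)}\frac{(\xi_i+\xi_j)^2}{(x_i+x_j)^2}.
\]
Choose $v'\in U_v$ with $|x_{v'}|$ minimal, and a path from $v$ to $v'$ in $U_v$. Put
\[
W_v=\frac1{V''(x_{v'})}+\sum_{ij\text{ on the path}}(x_i+x_j)^2.
\]
Now $\xi_v$ is a signed sum of $\xi_{v'}$ and the terms $\xi_i+\xi_j$ along the path. By Cauchy--Schwarz, $\xi_v^2/W_v$ is at most the sum of the corresponding terms of the Hessian. Each term is used by boundedly many $v$, so $\sum_v\xi_v^2/W_v\le C\,\mathrm{Hess}(\xi)$.

The Brascamp--Lieb inequality \cite{BL} states that $\Var g\le\av{\nabla g\cdot\mathrm{Hess}^{-1}\nabla g}$ for a density with positive definite Hessian; see \cite{BoL} for convex domains. Applying it to each coordinate of $g=\sum g_a$, we get
\[
\Var_Hg\le C\sum_v\av{W_v\|\partial_vg\|^2}_H.
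\]
By Cauchy--Schwarz it remains to show that $\av{W_v^2}_H\le C$. The set $U_v$ contains at least $p/2$ pairwise nonadjacent vertices. Applying Lemma~\ref{lem:apriori}(a) to them in turn, the probability that $|x_{v'}|>s$ is at most $(Ce^{-cs})^{p/2}$, with $c$ independent of $p$. Choose $p$ with $cp/2>2(d+1)$ and use \eqref{eq:convex}.
\end{proof}

We now set up the belief propagation map of the spin system. Let $w(s)=1+s^2$ for $s\ge0$, and $w(s)=1/w(-s)$ for $s<0$. Put
\[
\cH=\R\oplus L^2(w(s)\rd s),\qquad \Phi(x)=\bigl(1,\mathbf 1_{(-\infty,x)}\bigr)\in\cH.
\]
We identify a measure $\rho$ with $\int\Phi\rd\rho$, the pair formed by its \emph{mass} and its complementary cdf. Likewise, a measure on $\R^k$ is identified with the integral of $\Phi(x_1)\otimes\dots\otimes\Phi(x_k)$ in the Hilbert tensor product $\cH^{\otimes k}$. Taking a marginal means applying the mass functional in some slots, so it is a contraction.

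For $g=(g_0,g_1)\in\cH$ put $Ag(x)=\int_{-x}^\infty g_1$. Then $A\rho(x)=\int(x+y)_+\rho(\rd y)$, and $A\nu=I$. Both $\Phi(x)$ and the functional $g\mapsto Ag(x)$ have norm at most $C(1+x_+)^{3/2}$. Therefore
\[
\Theta_k(g^1\otimes\dots\otimes g^k)=\int\Phi(x)\prod_{l=1}^kAg^l(x)\,\omega(x)\rd x
\]
defines a bounded linear map $\cH^{\otimes k}\to\cH$. Let $\theta_k$ be its mass, and set
\[
\cS(\rho^1,\dots,\rho^{d-1})=\frac{\Theta_{d-1}(\rho^1\otimes\dots\otimes\rho^{d-1})}{\theta_{d-1}(\rho^1\otimes\dots\otimes\rho^{d-1})}.
\]
This is the law with density proportional to $\omega\prod_lA\rho^l$. The RDE says that $\cS(\nu,\dots,\nu)=\nu$. Let $\cS_k$ be the $k$-fold composition of $\cS$ along a $(d-1)$-ary tree, and put $s_k=\cS_k(\omega,\dots,\omega)$, with $s_0=\omega$.

Write $\rho\preceq\rho'$ if the ratio of densities $\rho'/\rho$ is nondecreasing; this implies stochastic domination. The law proportional to $(x+y)_+\rho(\rd y)$ decreases stochastically in $x$, and $A\rho'(x)/A\rho(x)$ is the mean of $\rho'/\rho$ under it. So $\rho\preceq\rho'$ implies that $A\rho'/A\rho$ is nonincreasing. Hence $\cS$ reverses $\preceq$ in each argument.

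Let $\cC$ be the set of laws $\rho\succeq\omega$ with $\|\rho\|\le C_0$. On $\cC^{d-1}$ we have $s_0\preceq\cS\preceq s_1$. Choose $C_0$ so large that $\cC$ contains $s_1$, $\nu$ and, by Lemma~\ref{lem:apriori}(a), the law of every spin in every $H$. Then $\cS$ maps $\cC^{d-1}$ into $\cC$. Its denominator is bounded below there, since $A\rho\ge A\omega$. So $\cS$ is Lipschitz on $\cC^{d-1}$. It is smooth near $(\nu,\dots,\nu)$, and we write $\cL$ for its derivative in one argument at that point.

\begin{lemma}\label{lem:tree}
As $k\to\infty$, $\cS_k$ converges to $\nu$ uniformly over arguments in $\cC$. The spectral radius of $\cL$ is less than $1/(d-1)$.
\end{lemma}

\begin{proof}
By monotonicity, $s_0\preceq s_2\preceq\dots\preceq s_3\preceq s_1$. Every value of $\cS_k$ on $\cC$, including $\nu$, lies between $s_{k-1}$ and $s_k$. By dominated convergence, $s_{2k}\to\rho_-$ and $s_{2k+1}\to\rho_+$ in $\cH$. It suffices to show that $\rho_+=\rho_-$.

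Put $A_\pm=A\rho_\pm$. Then $\rho_\pm\propto\omega A_\mp^{d-1}$, and $A_-/A_+$ is nondecreasing. The laws $\mu_\pm\propto\omega A_\mp^d$ therefore satisfy $\mu_-\preceq\mu_+$. Let $X\sim\rho_+$ and $X'\sim\rho_-$ be independent. Integration by parts gives
\[
\int V'\rd\mu_\pm=d\,\frac{\int A_\mp'\rd\rho_\pm}{\int A_\mp\rd\rho_\pm}=d\,\frac{\Pr(X+X'>0)}{\E(X+X')_+}.
\]
The right side is the same for both signs, and $V'$ is strictly increasing. So $\mu_+=\mu_-$. Hence $A_-/A_+$ is constant, and $\rho_+=\rho_-$.

Next, $\cL g$ is the signed measure $\bigl(Ag/I-\int(Ag/I)\rd\nu\bigr)\nu$. The operator $\cL$ is compact, being a norm-convergent integral of rank-one operators. So it suffices to bound its eigenvalues. Let $\cL\sigma=\lambda\sigma$ with $\lambda\ne0$ and $\sigma\ne0$. Then $\sigma$ is a complex measure with mass zero and finite moments.

The Markov kernel $\cK(y,\rd x)=(x+y)_+\nu(\rd x)/I(y)$ has invariant law $\mu=I\nu/d$. Put $\eta=I\sigma-(\int I\rd\sigma)\mu$. This measure has mass zero, and it is nonzero because $\sigma$ is not a multiple of $\nu$. Since $(I\sigma)\cK=(A\sigma)\nu$, the measure $\eta\cK-\lambda\eta$ is a multiple of $\mu$. Its mass is zero, so $\eta\cK=\lambda\eta$.

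Put $\bar\eta(s)=\eta((s,\infty))$ and $\bar\cK(y,s)=\cK(y,(s,\infty))$. The latter is nonincreasing in $y$, and integration by parts gives
\begin{equation}\label{eq:eigen}
\lambda\bar\eta(s)=\int\bar\eta(y)\,\mathrm d_y\bar\cK(y,s).
\end{equation}
The function $\phi=-\nu'/\nu=V'+(d-1)\psi$ is bounded and increasing. Another integration by parts gives $\cK\phi=I'/I=-\psi$. Take absolute values in \eqref{eq:eigen} and integrate against $\rd\phi(s)$, to obtain
\[
|\lambda|\Bigl(\int|\bar\eta|V''+(d-1)\int|\bar\eta|\psi'\Bigr)\le\int|\bar\eta|\psi'.
\]
The integrals are finite and the first is positive. So $|\lambda|<1/(d-1)$.
\end{proof}

For a half-edge $h$ of a pairing, let $\bar h$ be its partner. The \emph{children} of $h$ are the $d-1$ other half-edges at the vertex of $\bar h$. The next lemma says that approximate fixed points of belief propagation are close to $\nu$.

\begin{lemma}\label{lem:stable}
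Take any pairing and any laws $\rho_h\in\cC$ indexed by its half-edges. Put $\epsilon_h=\|\rho_h-\cS(\rho_g:g\text{ a child of }h)\|$. Then $\sum_h\|\rho_h-\nu\|^2\le C\sum_h\epsilon_h^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tree}, choose $r$ with $(d-1)^r\|\cL^r\|\le1/4$. There is then $\delta>0$ such that, if all arguments of $\cS_r$ are within $\delta$ of $\nu$, the distance of its value from $\nu$ is at most half their average distance. Choose $k$ such that all values of $\cS_k$ on $\cC$ are within $\delta/2$ of $\nu$.

Put $m_h=\|\rho_h-\nu\|$. Let $\hat\epsilon_h$ be the sum of $\epsilon_g$ over the descendants $g$ of $h$ in generations $0,\dots,r+k$. Descendants are always counted with multiplicity. Since $\cS$ is Lipschitz, each descendant $g$ in generation $r$ has $m_g\le\delta/2+C\hat\epsilon_h$. If $\hat\epsilon_h$ is below a suitable constant, it follows that
\[
m_h\le\frac1{2(d-1)^{r}}\sum_{g\text{ in generation }r}m_g+C\hat\epsilon_h.
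\]
Otherwise the same holds after increasing $C$, because $m_h\le2C_0$. Every half-edge is a child of exactly $d-1$ half-edges. Taking $\ell^2$ norms therefore gives $\|m\|_2\le\frac12\|m\|_2+C\|\epsilon\|_2$.
\end{proof}

For a set $M$ of half-edges on one side, let $\pi\setminus M$ be the multigraph $\pi$ with the edges at these half-edges deleted. Let $z_h$ be the spin at the vertex of $\bar h$. Write $\rho_M\in\cH^{\otimes M}$ for the joint law of $(z_h)_{h\in M}$ in $\pi\setminus M$, and $\rho_h$ for $\rho_{\{h\}}$.

\begin{lemma}\label{lem:cavity}
Let $M$ consist of all half-edges at one vertex, or at two vertices on the same side. Under both $\Q$ and $\Q^*$,
\[
\E\|\rho_M-\nu^{\otimes M}\|^2\le C/n.
\]
\end{lemma}

\begin{proof}
Write $X\approx X'$ if $\E\|X-X'\|^2\le C/n$. All the laws below have bounded norm, by Lemma~\ref{lem:apriori}(a).

\emph{Step 1: deleting one more edge.} Fix $\pi$. Put $H=\pi\setminus M$ and $\Xi=\bigotimes_{h\in M}\Phi(z_h)$. Let $a\notin M$ be a half-edge on the side of $M$. Let $e$ be its edge, with $a$ at the vertex $i$ and $\bar a$ at $j$. Define
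\[
\Psi_a=\frac{\av{\Phi(x_j)\mid x_v,\,v\ne i,j}_{H-e}}{\av{(x_i+x_j)_+\mid x_v,\,v\ne i,j}_{H-e}}.
\]
For any function $f$ of the spins outside $\{i,j\}$,
\begin{equation}\label{eq:cut}
\av{f\,\Phi(x_j)}_{H-e}=\frac{Z(H)}{Z(H-e)}\av{f\,\Psi_a}_H.
\end{equation}
The function $\Psi_a$ depends only on the neighbors of $\{i,j\}$. Its mass, and each value of its complementary cdf, is a ratio of two integrals as in Lemma~\ref{lem:apriori}(c). So $\|\partial_v\Psi_a\|\le d\|\Psi_a\|$. Parts (a) and (b) of that lemma, with the Cauchy--Schwarz and Jensen inequalities, give
\[
\av{\|\Psi_a\|^4}_H\le C\av{\|\Psi_a\|^8}_{H-e}^{1/2}\le C\av{\|\Phi(x_j)\|^8}_{H-e}^{1/2}\le C.
\]
By Lemma~\ref{lem:var}, $\Var_H\sum_a(\gamma_a,\Psi_a)_\cH\le C\sum_a\|\gamma_a\|^2$ for all $\gamma_a\in\cH$. By duality,
\[
\sum_a\|\Cov_H(f,\Psi_a)\|^2\le C\Var_Hf
\]
for scalar $f$. Sum this over the coordinates $f$ of $\Xi$ in an orthonormal basis. For all but at most $2d^2$ values of $a$, the tensor $\Xi$ involves neither $x_i$ nor $x_j$, so \eqref{eq:cut} applies. Writing $\rho^{(a)}$ for the law of $x_j$ in $H-e$, we obtain
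\begin{equation}\label{eq:bessel}
\sum_a\Delta_a(\pi)^2\le C,\qquad\text{where }\Delta_a(\pi)=\|\rho_{M\cup\{a\}}-\rho_M\otimes\rho^{(a)}\|.
\end{equation}

\emph{Step 2: switching.} Fix $h\in M$, and let $\pi^{ha}$ be $\pi$ with the partners of $h$ and $a$ exchanged. This does not change the graph $\pi\setminus(M\cup\{a\})$. It only exchanges the slots $h$ and $a$ of $\rho_{M\cup\{a\}}$. Hence $\rho_{M\cup\{a\}}(\pi)$ is within $\Delta_a(\pi^{ha})$ of a law in which slot $h$ is independent of the others. Integrating out slot $a$, we see that $\rho_M(\pi)$ is within $\Delta_a(\pi)+\Delta_a(\pi^{ha})$ of a law with the same property.

By Lemma~\ref{lem:apriori}(b), the probabilities of $\pi$ and $\pi^{ha}$ differ by at most a constant factor. So $\E\Delta_a(\pi^{ha})^2\le C\,\E\Delta_a(\pi)^2$. Averaging over $a$ and using \eqref{eq:bessel} shows that $\rho_M\approx\rho^M_h\otimes\rho^M_{M\setminus\{h\}}$, where the two factors are marginals of $\rho_M$. This holds for every $h\in M$. Taking marginals successively gives
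\[
\rho_M\approx\bigotimes_{h\in M}\rho_h^M.
\]

\emph{Step 3: the marginals.} Restore all edges at $M$ except the edge at $h$, and integrate out the one or two vertices of $M$. This shows that $\rho_h$ is obtained by applying $\mathrm{id}\otimes\theta_{d-1}$, or $\mathrm{id}\otimes\theta_{d-1}\otimes\theta_d$, to $\rho_M$ and dividing by the mass. The mass is $Z(\pi\setminus\{h\})/Z(H)\ge c$. On the product of the marginals, the same operation returns $\rho_h^M$. So $\rho_h\approx\rho_h^M$, and
\begin{equation}\label{eq:product}
\rho_M\approx\bigotimes_{h\in M}\rho_h.
\end{equation}

Now let $M$ consist of the half-edges at a single vertex $v$, and let $h\in M$. Then $\rho_{\bar h}$ is the law of $x_v$ in $\pi\setminus\{h\}$. It equals $\Theta_{d-1}(\rho^M_{M\setminus\{h\}})$ divided by the same mass as before. By \eqref{eq:product},
\[
\rho_{\bar h}\approx\cS(\rho_g:g\in M\setminus\{h\}).
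\]
This holds for every half-edge on either side. Lemma~\ref{lem:stable} gives $\sum_h\E\|\rho_h-\nu\|^2\le C$. All terms are equal by symmetry, so $\rho_h\approx\nu$. Substituting in \eqref{eq:product} completes the proof.
\end{proof}

\begin{lemma}\label{lem:QQ}
The laws $\Q$ and $\Q^*$ are mutually contiguous.
\end{lemma}

\begin{proof}
Let $h,a$ be half-edges at distinct left vertices, and let $M$ consist of all half-edges at these vertices. Then $Z(\pi)/Z(\pi\setminus M)=(\theta_d\otimes\theta_d)(\rho_M)$. The ratio $Z(\pi^{ha})/Z(\pi\setminus M)$ is the same expression with two slots exchanged. Both ratios are at least $c$, and $\nu^{\otimes M}$ is symmetric. So by Lemma~\ref{lem:cavity}, under both $\Q$ and $\Q^*$,
\begin{equation}\label{eq:switch}
\E\bigl(\log Z(\pi)-\log Z(\pi^{ha})\bigr)^2\le C/n.
\end{equation}
If $h$ and $a$ are at the same vertex, the difference vanishes.

The modified logarithmic Sobolev inequality for random transpositions \cite{GQ} states that, for $f>0$ with $\E_\Q f=1$ and a uniformly random pair $h,a$ of left half-edges,
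\[
\E_\Q[f\log f]\le CN\,\E_\Q\bigl[(f(\pi)-f(\pi^{ha}))(\log f(\pi)-\log f(\pi^{ha}))\bigr].
\]
Take $f=\mathrm d\Q^*/\mathrm d\Q$, and use $|x-y|\le(x+y)|\log x-\log y|$. Then \eqref{eq:switch} under $\Q^*$ gives $\E_\Q[f\log f]\le C$. Consequently, for every event $\cA$,
\begin{equation}\label{eq:entropy}
\Q^*(\cA)\le\frac{C}{\log(1/\Q(\cA))}.
\end{equation}
This is one direction.

Linearizing the same inequality gives $\Var_\Q g\le CN\,\E_\Q(g(\pi)-g(\pi^{ha}))^2$. So \eqref{eq:switch} under $\Q$ gives $\Var_\Q\log f\le C$. Put $q=\E_\Q\log f$. By Chebyshev's inequality and \eqref{eq:entropy}, for a large constant $K$,
\[
\tfrac12\le\Q^*(\log f\le q+K)\le e^{q+K}.
\]
Thus $q\ge-C$, and $\Q(f<\delta)\to0$ as $\delta\to0$, uniformly in $n$. The other direction follows from $\Q(\cA)\le\Q(f<\delta)+\Q^*(\cA)/\delta$.
\end{proof}

To compare $\Q^*$ with $\Prob$, we add edge variables to it. Given $\pi$ and the spins, choose $t_e$ uniformly in $(-x_j,x_i)$, independently for the edges $e=ij$, where $i$ is the left end. Define $u_i,u'_j$ as in \eqref{eq:P}. Integrating the spins over $x_i>u_i$ and $x_j>u'_j$ shows that, under $\Q^*$, the pair $(\pi,t)$ has density proportional to
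\begin{equation}\label{eq:Qstar}
\exp\Bigl(-\sum_iI(u_i)-\sum_jI(u'_j)\Bigr).
\end{equation}
Let $F_L$ and $F_R$ be the empirical complementary cdfs of $(u_i)$ and $(u'_j)$. With norms in $L^2(w)$, put
\[
D(\pi,t)=\|F_L-F\|+\|F_R-F\|.
\]
We show that $D$ is of order $n^{-1/2}$ under both laws.

\begin{lemma}\label{lem:DQ}
$\E_{\Q^*}D^2\le C/n$.
\end{lemma}

\begin{proof}
By symmetry we consider only $F_L$. Given $\pi$ and the right spins, the $u_i$ are independent. Let $\Upsilon_i$ be the conditional complementary cdf of $u_i$. Since $u_i\le x_i$, Lemma~\ref{lem:apriori}(a) gives $\E\|F_L-n^{-1}\sum_i\Upsilon_i\|^2\le C/n$.

Let $M$ be the set of half-edges at $i$. Then
\[
\Upsilon_i(s)=\frac{Y_s-\widetilde Y_s}{Y_{-\infty}},\qquad Y_s=\int_s^\infty\prod_{h\in M}(x+z_h)_+\,\omega(x)\rd x,\qquad \widetilde Y_s=e^{-I(s)}\prod_{h\in M}(s+z_h)_+.
\]
We have $0\le\widetilde Y_s\le Y_s$ and $0\le\partial_v\widetilde Y_s\le\partial_vY_s\le d\cdot Y_s$, the last by Lemma~\ref{lem:apriori}(c). So $\Upsilon_i(s)$ and its partial derivatives are at most $d\cdot Y_s/Y_{-\infty}$ in absolute value. Here $Y_s/Y_{-\infty}$ is the conditional complementary cdf of $x_i$, whose norm has bounded moments. Lemma~\ref{lem:var} gives $\Var_\pi(n^{-1}\sum_i\Upsilon_i)\le C/n$.

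Finally, $\av{\Upsilon_i}_\pi=\Omega(\rho_M)/\theta_d(\rho_M)$, where $\theta_d(\rho_M)\ge c$ and $\Omega:\cH^{\otimes d}\to L^2(w)$ is the bounded linear map
\[
\Omega(g^1\otimes\dots\otimes g^d)(s)=\int_s^\infty\omega\prod_lAg^l-e^{-I(s)}\prod_lAg^l(s).
\]
Substituting $y=I(x)$ gives $\theta_d(\nu^{\otimes d})=d!$ and $\Omega(\nu^{\otimes d})=d!\,P(I)=d!\,F$. By Lemma~\ref{lem:cavity}, $\E\|\av{\Upsilon_i}_\pi-F\|^2\le C/n$. The three estimates together prove the lemma.
\end{proof}

\begin{lemma}\label{lem:DP}
Under $\Prob$, the variables $\sqrt n\,\inf_{\sigma\in\R}D(\pi,t+\sigma)$ are tight.
\end{lemma}

\begin{proof}
Order the edge variables as $t_1>\dots>t_N$. By the end of Section~\ref{sec:law}, we may write $t_k-t_{k+1}=nE_k/(a_kb_k)$, with the $E_k$ independent of the words. Here $a_k$ is the number of distinct letters among the last $k$ letters of the left urn word. Similarly, $b_k$ is this number for the last $N-k$ letters of the right urn word.

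Put $\Lambda(s)=\int_s^\infty P=\E(d-\mathrm{Poisson}(s))_+$ and $\chi=P\circ\Lambda^{-1}$. Then $\chi$ is 1-Lipschitz and $z/d\le\chi(z)\le z$. Run the clocks of the left urn until the time $s$ with $n\Lambda(s)=k$. The number $X$ of letters still to be written has mean $k$. The number $a_X$ of unfinished vertices (with $a_0=0$) has mean $n\chi(k/n)\le k$. Both are sums of independent variables in $[0,d]$, and $|a_k-a_X|\le|k-X|$. The right urn is treated in the same way. Hence, in $L^4$ norm,
\begin{equation}\label{eq:urn}
\|a_k-n\chi(k/n)\|_4\le C\sqrt k,\qquad\|b_k-n\chi(d-k/n)\|_4\le C\sqrt{N-k}.
\end{equation}

The function $\zeta=\Lambda\circ I$ decreases from $d$ to $0$, and $F=\chi\circ\zeta$. Its derivative $-F(x)F(-x)$ is even, so $\zeta(-x)=d-\zeta(x)$. Define $\tau_k$ by $\zeta(\tau_k)=(k-\frac12)/n$. Then
\[
\tau_k-\tau_{k+1}=\int_{k-1/2}^{k+1/2}\frac{\rd y}{n\,\chi(y/n)\,\chi(d-y/n)}.
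\]
For $1\le k<N$ put $\kappa_k=\min(k,N-k)$. We always have $k/d\le a_k\le k$ and $(N-k)/d\le b_k\le N-k$. So $n/(a_kb_k)$ and $\tau_k-\tau_{k+1}$ both lie between $c/\kappa_k$ and $C/\kappa_k$. By \eqref{eq:urn}, their difference has $L^4$ norm at most $C\kappa_k^{-3/2}$.

Translate $t$ so that $t_{k_0}=\tau_{k_0}$, where $k_0=\lceil N/2\rceil$. Up to sign, $t_k-\tau_k$ is the sum of these differences between $k$ and $k_0$, plus the corresponding sum of the martingale increments $n(E_l-1)/(a_lb_l)$. Put $\delta_k=\max(|t_k-\tau_k|,|t_{k+1}-\tau_{k+1}|)$. We obtain $\|\delta_k\|_4\le C\kappa_k^{-1/2}$ and, by Doob's inequality, $\E\max_k\delta_k\le C$.

It now suffices to bound $\E[D^2;\max_k\delta_k\le K]$ by $C_K/n$ for each $K$. On this event, let $t_{k+1}\le s<t_k$. Then $F_L(s)=a_k/n$ and $|s-\tau_k|\le\delta_k+C/\kappa_k$. Recall that $|F'(x)|\le F(x)F(-x)$. This product has a Lipschitz logarithm and is at most $C\kappa_k/n$ at $\tau_k$. Thus
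\[
|F_L(s)-F(s)|\le|a_k/n-\chi(k/n)|+C_K(1+\kappa_k\delta_k)/n.
\]
The right side has $L^4$ norm at most $C_K\sqrt k/n$. Also $w(s)\le C_Kw(\tau_k)$ and $\|t_k-t_{k+1}\|_2\le C/\kappa_k$. So the expected contribution of this interval to $\|F_L-F\|^2$ is at most
\[
C_K\frac{k\,w(\tau_k)}{n^2\kappa_k}\le\frac{C_K}n\int_{\tau_{k+1}}^{\tau_k}Fw.
\]
For $s\ge t_1$ we have $F_L(s)=0$ and $F(s)\le C_K/n$. For $s<t_N$ we have $F_L(s)=1$ and $1-F(s)\le\zeta(-s)\le d\cdot F(-s)\le C_K/n$. In both ranges $(F_L-F)^2\le C_KF/n$. Since $\int Fw<\infty$, the bound for $F_L$ follows. The bound for $F_R$ is symmetric, as $\tau_{N+1-k}=-\tau_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contig}]
(a) The sums in the exponents of \eqref{eq:P} and \eqref{eq:Qstar} are
\[
n\int F_L(s)F_R(-s)\rd s\qquad\text{and}\qquad n\int\bigl(F_L(s)F(-s)+F(s)F_R(-s)\bigr)\rd s.
\]
Up to an additive constant, their difference is $n\int(F_L-F)(s)\,(F_R-F)(-s)\rd s$. Since $w(s)w(-s)=1$, this is at most $nD^2$ in absolute value.

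Extend $\Prob$ to an infinite measure $\widetilde\Prob$ on pairs $(\pi,t)$ with $t\in\R^N$, by placing $\sqrt n$ times Lebesgue measure on each orbit $\{t+\sigma:\sigma\in\R\}$. Let $\cB_K=\{D\le K/\sqrt n\}$. By the previous paragraph there is a number $c_n>0$, independent of $K$, such that
\[
c_ne^{-K^2}\le\frac{\mathrm d\widetilde\Prob}{\mathrm d\Q^*}\le c_ne^{K^2}\qquad\text{on }\cB_K.
\]

We need two facts about orbits. First, suppose that $t$ and $t+\sigma$ both lie in $\cB_K$, with $\sigma>0$. As $w$ is increasing, $\|F-F(\cdot+\sigma)\|\le2K/\sqrt n$. The left side is at least $c\min(\sigma,1)$, so $\sigma\le CK/\sqrt n$ for large $n$. Second, translations by $|\sigma|\le1$ are uniformly bounded on $L^2(w)$ and move $F$ by at most $C|\sigma|$. So if $t$ lies in $\cB_K$, then $t+\sigma$ lies in $\cB_{K'}$ for all $|\sigma|\le1/\sqrt n$, where $K'=C(K+1)$.

Consequently, for every set $\cA$ of pairings and all large $n$,
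\begin{gather*}
c_ne^{-K^2}\Q^*(\cA\cap\cB_K)\le\widetilde\Prob(\cA\cap\cB_K)\le CK\,\Prob(\cA),\\
\Prob\bigl(\cA,\ \inf\nolimits_\sigma D(\pi,t+\sigma)<K/\sqrt n\bigr)\le\widetilde\Prob(\cA\cap\cB_{K'})\le c_ne^{K'^2}\Q^*(\cA).
\end{gather*}
Take $\cA$ to be the set of all pairings and $K$ a large constant. Lemmas~\ref{lem:DQ} and~\ref{lem:DP} show that $c_n$ is bounded away from $0$ and $\infty$. For general events $\cA_n$, let $n\to\infty$ and then $K\to\infty$. The same lemmas show that $\Prob(\cA_n)\to0$ exactly when $\Q^*(\cA_n)\to0$. With Lemma~\ref{lem:QQ}, this proves (a).

(b) The configuration model is simple with probability bounded away from zero, and is uniform when conditioned to be simple \cite{Wor}. By (a), it suffices to show, for sets $\cA_n$ of simple graphs, that $\Pr(G\in\cA_n)\to0$ exactly when $\Pr(G^\circ\in\cA_n)\to0$, where $G^\circ=G^\circ_{n,d}$.

Let the weight $c_{ij}$ in $K_{n,n}$ be the first Poisson point between $i$ and $j$. If $G$ is simple, then $G=G^\circ$. So $\Pr(G\in\cA_n)\le\Pr(G^\circ\in\cA_n)$.

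For the converse, linear programming duality and total unimodularity give numbers $s_{ij}=p_i-q_j$, measurable in $(c_{ij})$, with $c_{ij}\le s_{ij}$ on $G^\circ$ and $c_{ij}\ge s_{ij}$ off $G^\circ$. Put
\[
S=\sum_{ij\in G^\circ}s_{ij}=d\Bigl(\sum_ip_i-\sum_jq_j\Bigr).
\]
If no pair $ij\in G^\circ$ has a second Poisson point below $s_{ij}$, then $G^\circ$ satisfies \eqref{eq:slack}, and $G=G^\circ$. Given $(c_{ij})$, this has probability at least $e^{-S}$. Therefore
\[
\Pr(G^\circ\in\cA_n)\le e^K\Pr(G\in\cA_n)+\Pr(S>K),
\]
and it remains to show that $S$ is tight.

Let $z$ be any matrix with entries in $[0,1]$ and all row and column sums $2d$. Then
\[
\sum_{i,j}z_{ij}c_{ij}-2S=\sum_{i,j}z_{ij}(c_{ij}-s_{ij})\ge\sum_{ij\in G^\circ}(c_{ij}-s_{ij})\ge-S,
\]
so $S\le\sum z_{ij}c_{ij}$. Write $(c_{ij})$ as the entrywise minimum of $4d$ independent matrices of independent exponentials of mean $4d$. Their optimal assignments are independent uniform permutations. With probability $1-O(1/n)$ no entry is used by three of them, and then half the sum of the permutation matrices is an admissible $z$. Each assignment has bounded expected cost \cite{Ald}. Hence $S$ is tight.
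\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For fixed $d\ge3$, the uniform $d$-regular bipartite graph is Hamiltonian \cite{RW} and has second eigenvalue at most $2\sqrt{d-1}+\epsilon$ \cite{BDH}, each with probability tending to 1. For $d=2$, trace the cycles of the configuration model one after another. On leaving a right vertex, with $k-1$ right vertices still unvisited, the current cycle closes with probability $1/(2k-1)$, whatever the past. So the number of cycles has mean and variance $\frac12\log n+O(1)$. Bounds in probability survive conditioning on simplicity. Theorem~\ref{thm:contig}(b) transfers all three statements to $G^\circ_{n,d}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ald} D. Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures Algorithms} 18 (2001), 381--418.
\bibitem{BoL} S. G. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10 (2000), 1028--1052.
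\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976), 366--389.
\bibitem{BDH} G. Brito, I. Dumitriu and K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. \emph{Combin. Probab. Comput.} 31 (2022), 229--267.
\bibitem{BCR} M. W. Buck, C. S. Chan and D. P. Robbins. On the expected value of the minimum assignment. \emph{Random Structures Algorithms} 21 (2002), 33--58.
\bibitem{CP} A. Coja-Oghlan and W. Perkins. Belief propagation on replica symmetric random factor graph models. \emph{Ann. Inst. Henri Poincar\'e D} 5 (2018), 211--249.
\bibitem{Fri} A. Frieze. On random symmetric travelling salesman problems. \emph{Math. Oper. Res.} 29 (2004), 878--890.
\bibitem{GQ} F. Gao and J. Quastel. Exponential decay of entropy in the random transposition and Bernoulli--Laplace models. \emph{Ann. Appl. Probab.} 13 (2003), 1591--1600.
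\bibitem{Kha} M. Khandwawala. Solutions to recursive distributional equations for the mean-field TSP and related problems. arXiv:1405.1316 (2014).
\bibitem{KM} W. Krauth and M. M\'ezard. The cavity method and the travelling-salesman problem. \emph{Europhys. Lett.} 8 (1989), 213--218.
\bibitem{Mor} G. Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123 (2026).
\bibitem{PW} G. Parisi and J. W\"astlund. Mean field matching and TSP in pseudo-dimension 1. Manuscript (2012); arXiv:1801.00034.
\bibitem{RW} R. W. Robinson and N. C. Wormald. Almost all regular graphs are Hamiltonian. \emph{Random Structures Algorithms} 5 (1994), 363--374.
\bibitem{Was10} J. W\"astlund. The mean field traveling salesman and related problems. \emph{Acta Math.} 204 (2010), 91--150.
\bibitem{Was26} J. W\"astlund. Moment generating functions in combinatorial optimization: Bipartite matching. arXiv:2602.07563 (2026).
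\bibitem{Wor} N. C. Wormald. Models of random regular graphs. In \emph{Surveys in Combinatorics 1999}, London Math. Soc. Lecture Note Ser. 267, 239--298.
\end{thebibliography}

\end{document}
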